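\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\p}{\partial}
\newcommand{\vep}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\step}[1]{\smallskip\noindent\textbf{Step #1:}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\title[Convexity of the contact set and neural-network methods]{Convexity of the contact set decides the convergence rate of two neural-network methods for obstacle problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Zhao, Hao and Hu proposed two ways of minimizing the energy of an obstacle problem over two-layer networks: shift the network until it clears the obstacle, or add a penalty. We find how fast the minimizers converge for planar problems with a smooth nondegenerate free boundary. With $N$ neurons and the activation $\mathrm{ReLU}^2$, the first scheme has $H^1$ error $N^{-3/2+o(1)}$ if the contact set is convex, and error of exact order $N^{-9/7}$ if it is not. Its trial set nevertheless always contains functions with error $O(N^{-3/2})$. For non-convex contact sets we also find the exact order of the second scheme, which passes from $N^{-3/2}$ to $N^{-9/7}$ as the penalty parameter decreases from $N^{-2}$ to $N^{-18/7}$. The results are proved for every $\mathrm{ReLU}^k$, $k\ge2$, with no bound on the weights.
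\end{abstract}
\maketitle

\section{Introduction}
The obstacle problem asks for the function of least Dirichlet energy that stays above a given function. Its solution touches the obstacle on an unknown contact set, and its second derivatives jump across the boundary of that set. A numerical method has to resolve this jump and respect the constraint at the same time.

For finite elements, error estimates go back to \cite{Falk,MS,BHR}. For neural networks, Zhao, Hao and Hu \cite{ZHH} introduced two schemes. Their Method~1 adds to a two-layer network the smallest nonnegative constant that makes it admissible. Their Method~2 uses a penalty with parameter $\vep$. They state approximation bounds of order $N^{-1/2}$ times a Barron norm. These bounds concern the existence of a good network, not the minimizer, and the Barron norm in question is infinite for a solution that is not $C^2$. Later work includes upper bounds for penalized deep networks \cite{CSWL}, other loss functions \cite{AHKLS,ABBB,KMM}, and other ways of building the constraint into the network \cite{HN1,HN2}. Unconstrained approximation by two-layer networks is well understood on many smoothness classes \cite{Pet,SX1,SX2,MSX,Wang}. The cost of a curved singularity has been studied for ridgelet expansions \cite{CD1} and, in the radial case, for arbitrary sums of ridge functions \cite{Osk}. We are not aware of any result that measures what the obstacle constraint adds to this cost.

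We consider two questions about the schemes of \cite{ZHH}:
\begin{itemize}
\item Is the minimizer in Method~1 as accurate as the best function in its trial set?
\item Can Method~2 become less accurate when $\vep$ is decreased, even with exact optimization?
\end{itemize}
Both answers depend on whether the contact set is convex. For $\mathrm{ReLU}^2$, the activation used in \cite{ZHH}, Theorems \ref{thm:main} and \ref{thm:convex} give the following orders for the $H^1$ error.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
 & convex & not convex\\ \hline
Best admissible network & $N^{-3/2}$ & $N^{-3/2}$\\ \hline
Method 1 & $N^{-3/2+o(1)}$ & $N^{-9/7}$\\ \hline
Method 2, $\vep\le N^{-2}$ & $N^{-3/2+o(1)}$ & $\min\{\vep^{-3/8}N^{-9/4},\,N^{-9/7}\}$\\ \hline
\end{tabular}
\end{center}
A loss of order caused by enforcing a constraint is called locking \cite{BS}. Here it has the following explanation. Resolving the free boundary to a distance $h$ takes about $1/h$ ridge functions placed along its tangent lines, and leaves an energy error $h^3$. Away from the free boundary the ridges must cancel. With $n$ neurons per ridge they leave a residual of size $h^{5/2}n^{-3}$. The energy is quadratic in this residual outside the contact set, but linear inside it, and tangent lines enter the contact set exactly when it is not convex. Balancing $h^3$ with $h^{5/2}n^{-3}$ for $N=n/h$ gives $h^{3/2}=N^{-9/7}$. The main work is to prove that no other placement of the neurons does better.

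Section 2 fixes the setting. Section 3 proves the upper and lower bounds and ends with the two theorems. Section 4 gives examples.

\section{The model and the networks}
\subsection{The obstacle problem}
Let $\Omega\subset\R^2$ be a bounded smooth domain, and let $f,\phi\in C^\infty(\overline\Omega)$ with $\phi<0$ on $\p\Omega$. Let $u$ minimize
\[
J[v]=\int_\Omega\Big(\frac12|\nabla v|^2-fv\Big)\dif x
\quad\text{over}\quad K=\{v\in H_0^1(\Omega):v\ge\phi\}.
\]
Write $I=\{u=\phi\}$, $\Gamma=\p I$ and $\lambda=-\Delta\phi-f$. Throughout we assume:
\begin{itemize}
\item[(A)] $I$ is the closure of a nonempty open set with $C^\infty$ boundary, and $\lambda>0$ on $I$.
\end{itemize}
This is the case of a nondegenerate free boundary with no singular points \cite{Caf,KN}. The set $I$ need not be connected.

We have $u\in W^{2,\infty}(\Omega)$ and $-\Delta u-f=\lambda\mathbf 1_I$ \cite[Chapter 1]{Fri}. By elliptic regularity, $u$ is smooth on the closure of $\Omega\setminus I$. The second normal derivative of $u-\phi$ jumps from $0$ to $\lambda$ across $\Gamma$, so
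\begin{equation}\label{growth}
u-\phi\asymp\dist(\cdot,I)^2\quad\text{in }\Omega .
\end{equation}
Here $a\asymp b$ means $cb\le a\le Cb$. The constants $c,C>0$ may depend on the data and on fixed exponents and cutoffs, but not on $N$, $\vep$ or the network. Norms of functions of $x$ are taken over $\Omega$ unless another set is shown.

\subsection{The two schemes}
Fix an integer $k\ge2$. Let $\Sigma_N$ be the set of functions
\[
U(x)=b_0+\sum_{1\le i\le N}a_i(\omega_i\cdot x+b_i)_+^k,\qquad a_i,b_i\in\R,\quad\omega_i\in\R^2 .
\]
Fix $\zeta\in C^\infty(\overline\Omega)$ with $\zeta>0$ in $\Omega$, and $\zeta=0$, $\nabla\zeta\ne0$ on $\p\Omega$. Put $w=u/\zeta$ and $\psi=\phi/\zeta$. Then $w$ is smooth up to $\p\Omega$.

Method 1 of \cite{ZHH} minimizes $J[(U+\delta_U)\zeta]$ over $U\in\Sigma_N$, where $\delta_U=\sup_\Omega(\psi-U)_+$. Since $\delta_U$ can be absorbed in $b_0$, this amounts to minimizing $J$ over $\zeta\Sigma_N\cap K$. Method 2 minimizes
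\[
J_\vep[v]=J[v]+\int_\Omega\vep B\Big(\frac{\phi-v}{\vep}\Big)\dif x
\]
over $\zeta\Sigma_N$. We use the penalty given in \cite{ZHH}: $B(0)=0$ and $B'=\beta$, where $\beta(s)$ equals $0$ for $s\le0$, $s^2/4$ for $0\le s\le2$, and $s-1$ for $s\ge2$.

Set $J_0=J$ on $K$ and $J_0=+\infty$ off $K$, so that Method 1 is the case $\vep=0$. To avoid assuming that the infimum is attained, we denote by $u_{N,\vep}$ \emph{any} element of $\zeta\Sigma_N$ with
\begin{equation}\label{nearmin}
J_\vep[u_{N,\vep}]\le\inf_{\zeta\Sigma_N}J_\vep+N^{-3}.
\end{equation}

\subsection{Splines and ridge functions}
Let $e_\theta=(\cos\theta,\sin\theta)$. Our splines have simple knots. If $S$ is a compactly supported spline of degree $k$ with $m$ knots, then $S(x\cdot e_\theta)\in\Sigma_m$. Quasi-interpolation on a uniform grid \cite{dBF} gives the following fact.
\begin{itemize}
\item[(S)] Let $d\ge2$, $m>0$, and let $g\in C^{d+1}(\R)$ be supported in $[-1,1]$. There is a spline $S$ of degree $d$, supported in $[-2,2]$ and with at most $Cm$ knots, such that $|(g-S)^{(i)}|\le Cm^{i-d-1}\|g\|_{C^{d+1}}$ for $0\le i<d$. For $m<1$ we take $S=0$.
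\end{itemize}
The next two lemmas are of a standard kind (compare \cite{Pet,SX1}).

\begin{lem}\label{lem:smooth}
Let $m\ge1$.
\begin{itemize}
\item[(a)] If $F$ lies in a bounded subset of $C^\infty(\overline\Omega)$, some $U\in\Sigma_{Cm}$ satisfies $|F-U|\le Cm^{-k-1}$ and $|\nabla(F-U)|\le Cm^{-k}$ in $\Omega$.
\item[(b)] If $F\in C^{1,1}_c(\Omega)$, some $U\in\Sigma_{Cm}$ satisfies $\|F-U\|_{L^2}\le Cm^{-1/2}$ and $\|U\|_{H^1}\le C$.
\end{itemize}
\end{lem}
\begin{proof}
Extend $F$ periodically and expand it in a Fourier series. By (S), the wave with index $l\in\mathbb Z^2$ can be approximated on $\Omega$ by $C\mu$ neurons with error $C((1+|l|)/\mu)^{k+1}$, and with $\mu$ times this bound for the gradient. For (a), take $\mu=m(1+|l|)^{-3}$. For (b), discard the waves with $|l|>m^{1/4}$, which costs $Cm^{-1/2}\|F\|_{H^2}$ in $L^2$. Take $\mu=m^{1/2}$ for the others, and use that the Fourier coefficients of an $H^2$ function are summable.
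\end{proof}

\begin{lem}\label{lem:bessel}
If $\theta_j=2\pi j/M$ and $g_j\in H^1(\R)$ for $1\le j\le M$, then
\[
\Big\|\frac1M\sum_jg_j'(x\cdot e_{\theta_j})\Big\|_{L^2}^2\le\frac CM\sum_j\Big(\frac1M\|g_j'\|_{L^2(\R)}^2+\|g_j\|_{L^2(\R)}\|g_j'\|_{L^2(\R)}\Big).
\]
\end{lem}
\begin{proof}
Take a Schwartz function $\chi$ with $|\chi|\ge1$ on $\Omega$ and $\hat\chi$ supported in the unit disc. The Fourier transform of $\chi(x)g_j'(x\cdot e_{\theta_j})$ is $\frac1{2\pi}\int ir\hat g_j(r)\hat\chi(\xi-re_{\theta_j})\dif r$. At most $C(1+M/(1+|\xi|))$ of these are nonzero at a given $\xi$. By Plancherel and Cauchy--Schwarz, the left side is at most $CM^{-2}\sum_j\int(r^2+M|r|)|\hat g_j|^2\dif r$.
\end{proof}

\section{Convergence rates of the two schemes}

\subsection{The energy error}
The inverse of $\beta$ is locally $C^{1,1}$ on $(0,\infty)$, so we can fix $z\in C_c^{1,1}(\Omega)$ with $\beta(z)=\lambda$ on $I$. At points of $I$ define
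\[
P_\vep(d)=\vep B(z-d/\vep)-\vep B(z)+\lambda d,\qquad P_0(d)=\lambda d,
\]
and put
\[
E_\vep[v]=\frac12\|\nabla(v-u)\|_{L^2}^2+\int_IP_\vep(v-\phi+\vep z)\dif x+\int_{\Omega\setminus I}\vep B\Big(\frac{\phi-v}\vep\Big)\dif x .
\]
For $\vep=0$ we omit the last term, and set $E_0=+\infty$ off $K$.

\begin{lem}\label{lem:energy}
On $H^1_0(\Omega)$, the functionals $J_\vep$ and $E_\vep$ differ by a constant. Moreover,
\[
\|v-u\|_{H^1}^2\le CE_\vep[v],\qquad\|v-\phi+\vep z\|_{L^1(I)}\le C\big(E_\vep[v]+\sqrt{\vep E_\vep[v]}\big).
\]
\end{lem}
\begin{proof}
The first claim follows from the identity behind Falk's estimate \cite{Falk},
\[
J[v]-J[u]=\frac12\|\nabla(v-u)\|_{L^2}^2+\int_I\lambda(v-\phi)\dif x .
\]
For $\vep=0$ the estimates are immediate. For $\vep>0$ we have $P_\vep(0)=P_\vep'(0)=0$ and $P_\vep''(d)=\beta'(z-d/\vep)/\vep\ge0$. Since $z\ge c$ on $I$, we have $P_\vep''\ge c/\vep$ for $|d|\le c\vep$. Hence $P_\vep(d)\ge c\min\{d^2/\vep,|d|\}$, and both estimates follow.
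\end{proof}

For $\vep>0$ we also have $P_\vep'\le\lambda$ and $P_\vep''\le1/\vep$. By convexity,
\begin{equation}\label{Pup}
P_\vep(d_1+d_2)\le\tfrac12P_\vep(2d_1)+\tfrac12P_\vep(2d_2)\le\lambda d_1+d_2^2/\vep\qquad\text{if }d_1\ge0 .
\end{equation}

\subsection{Upper bounds}
\subsubsection{Smoothing and ridge profiles}
Let $G=\chi_0(w-\psi)$, where $\chi_0\in C_c^\infty(\Omega)$, $0\le\chi_0\le1$, and $\chi_0=1$ near $I$. Then $G\ge0$, and $w-G$ is smooth on $\overline\Omega$ and at least $\psi$. Let $\rho\ge0$ be a radial Schwartz function with integral $1$ and with $\hat\rho$ supported in the unit disc. For $h\in\{\frac12,\frac14,\dots\}$ set $\rho_h=h^{-2}\rho(\cdot/h)$ and $w_h=w-G+\rho_h*G$. Then
\begin{equation}\label{wh}
w_h\ge\psi,\quad|w_h-w|\le Ch^2,\quad\|w_h-w\|_{H^1}\le Ch^{3/2},\quad\|w_h-\psi\|_{L^1(I)}\le Ch^3 .
\end{equation}
The second bound holds because $G\in C^{1,1}$ and $\rho$ is even. For the third, the second difference of $\nabla G$ with step $a$ is $O(|a|)$ within distance $|a|$ of $\Gamma$ and $O(|a|^2)$ elsewhere. For the fourth, $\int_IG(x-a)\dif x\le C|a|^3$ by \eqref{growth}.

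A radial Littlewood--Paley decomposition gives $\rho_h*G=G_1+\sum_RG_R$, where $R$ runs over $2,4,\dots,1/h$. Here $G_1$ is bounded in $C^\infty$ uniformly in $h$, and $\hat G_R(\xi)=\varphi(|\xi|/R)\hat G(\xi)$. The function $\varphi=\varphi_{R,h}$ is supported in $[\frac12,2]$ and has uniformly bounded derivatives. Fourier inversion in polar coordinates gives
\begin{equation}\label{ridge}
\begin{split}
G_R(x)&=\frac1{2\pi}\int_0^{2\pi}\p_bH(\theta,x\cdot e_\theta)\dif\theta,\\
H(\theta,b)&=R\int G(x)W\big(R(b-x\cdot e_\theta)\big)\dif x,
\end{split}
\end{equation}
where $W(s)=\frac1{2\pi}\int\varphi(r)\sin(rs)\dif r$. For each $l$, the function $W$ has an $l$-fold antiderivative $W_l$ in a bounded subset of the Schwartz class.

Let $M\ge R$ and $\theta_j=2\pi j/M$. A \emph{cell} is a pair $Q=(j,b_Q)$ with $1\le j\le M$, $b_Q\in R^{-1}\mathbb Z$ and $|b_Q|\le1+\sup_\Omega|x|$. Its size is
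\[
\alpha_Q=\max_{0\le i\le k+2}\ \sup_{|b-b_Q|\le1/R}R^{5/2-i}|\p_b^iH(\theta_j,b)| .
\]

\begin{lem}\label{lem:cells}
\textup{(a)} For $0<p\le1$ we have $\sum_Q\alpha_Q^p\le C_pM$.

\textup{(b)} Suppose that $I$ is convex. Let $0<\delta<1$ and $\Delta=R^{\delta-1}$. If $b_Q$ is at distance at least $3\Delta$ from both $\min_Ix\cdot e_{\theta_j}$ and $\max_Ix\cdot e_{\theta_j}$, then $\alpha_Q\le C_{A,\delta}R^{-A}$ for every $A$.
\end{lem}
\begin{proof}
Parametrize $\Gamma$ by arc length as $\gamma(s)$. Integrate by parts repeatedly on $\R^2\setminus I$ in the direction $e_\theta$. Since $G$ and $\nabla G$ vanish on $\Gamma$, for every $L$ we get
\begin{equation}\label{bdry}
H(\theta,b)=\sum_{l=2}^LR^{-l}\int_\Gamma a_l(s,\theta)W_{l+1}\big(R(b-\gamma(s)\cdot e_\theta)\big)\dif s+O(R^{-L})
\end{equation}
with smooth $a_l$. The same formula holds for $R^{-i}\p_b^iH$, with $W^{(i)}$ in place of $W$.

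\step{1} We use the parabolic scaling familiar from curvelets \cite{CD2}. By a smooth partition of unity, cut $\Gamma$ into $O(R^{1/2})$ arcs of length about $R^{-1/2}$, centered at points $s_\nu$. Put $s=s_\nu+R^{-1/2}\sigma$ and
\[
X_\nu=R(b_Q-\gamma(s_\nu)\cdot e_{\theta_j}),\qquad Y_\nu=R^{1/2}\gamma'(s_\nu)\cdot e_{\theta_j}.
\]
For $|b-b_Q|\le1/R$, the argument of $W_{l+1}$ is $X_\nu-Y_\nu\sigma$ plus a function of $\sigma$ that is bounded in $C^\infty$. The $\sigma$-integral is $O((1+|X_\nu|+|Y_\nu|)^{-A})$ for every $A$. Indeed, if $|X_\nu|\ge C(1+|Y_\nu|)$ we use the decay of $W_{l+1}$. Otherwise, for large $|Y_\nu|$, we integrate by parts using its antiderivatives. Thus
\[
\alpha_Q^p\le C\sum_\nu(1+|X_\nu|+|Y_\nu|)^{-4}+CR^{-1}.
\]
For fixed $\nu$, summation over $b_Q$ and then over $j$ gives $O(MR^{-1/2})$. There are $O(MR)$ cells, so (a) follows.

\step{2} In case (b), let $g(s)=\gamma(s)\cdot e_{\theta_j}$. Up to an error $O(R^{-A})$, we may insert in \eqref{bdry} a smooth cutoff $\chi((g(s)-b)/\Delta)$, where $\chi=1$ near $0$ and $\chi=0$ outside $[-1,1]$. On its support, $g$ is at distance at least $\Delta$ from its extreme values.

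By convexity, $g$ has two monotone branches. On each of them $|g'|$ rises monotonically from $0$ to $1$ and then falls monotonically to $0$. Let $s$ be in the support of the cutoff, and move from $s$ toward the end of its branch in a direction in which $|g'|$ does not increase. This shows that $g'(s)\neq0$, and that $g$ varies by at most $\Delta$ on an interval of length $\ell=\Delta/|g'(s)|\le C$ with endpoint $s$. Apply the Landau--Kolmogorov inequality on the subinterval of length $\ell'=\ell\Delta^{1/m}$ with the same endpoint. For $1\le i<m$ it gives
\[
|g^{(i)}(s)|\le C_m\big(\Delta(\ell')^{-i}+(\ell')^{m-i}\big)\le C_m|g'(s)|^i\Delta^{1-i-i/m}.
\]
The $i$-th derivative of the inverse function of $g$ is a linear combination of terms $(g')^{-i-r}g^{(i_1)}\cdots g^{(i_r)}$ with $i_1+\dots+i_r=i+r-1$. Since $|g'|\ge c\Delta$ and $m$ is arbitrary, this derivative is $O(\Delta^{-i-\vartheta})$ for every $\vartheta>0$. Take $g$ as the variable of integration on each branch. The $i$-th derivative of the resulting amplitude is $O(\Delta^{-i-2})$. So $i$ integrations by parts bound the integral by $C(R\Delta)^{-i}\Delta^{-2}\le CR^{2-i\delta}$, which proves (b).
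\end{proof}

\subsubsection{The network approximation}
\begin{lem}\label{lem:net}
Let $0<\delta\le1/(6k+6)$ and $1\le n\le1/h$.
\begin{itemize}
\item[(a)] There is $V\in\Sigma_{Cn/h}$ with
\[
\|V-w_h\|_{H^1}+\|V-w_h\|_{L^\infty}\le Ch^{3/2},\qquad\|V-w_h\|_{L^2}\le Ch^{5/2}n^{-k-1}.
\]
\item[(b)] If $n\ge h^{-\delta}$, there is $V^+\in\Sigma_{Cn/h}$ with $V^+\ge w_h$ in $\Omega$ and
\[
\|V^+-w_h\|_{H^1}\le Ch^{3/2},\qquad\|V^+-w_h\|_{L^1(I)}\le C(h^3+h^{5/2}n^{-k-1}).
\]
If $I$ is convex, then also $\|V^+-w_h\|_{L^1(I)}\le Ch^{3-6\delta}$.
\end{itemize}
\end{lem}
\begin{proof}
Approximate $w-G+G_1$ by Lemma \ref{lem:smooth}(a) with $m=n/h$. For each remaining piece $G_R$ put
\[
\tau=1/(Rh),\qquad M=\lceil C_0R\tau^\delta\rceil,\qquad n_R=n\tau^{1-2\delta},\qquad p=\delta/3 .
\]

\step{1} The function $\theta\mapsto\p_bH(\theta,x\cdot e_\theta)$ is periodic and entire. It and its $x$-gradient are $O(e^{CR})$ for $x\in\Omega$ and $|\operatorname{Im}\theta|\le1$. For large $C_0$, replacing the $\theta$-integral in \eqref{ridge} by the mean over the $\theta_j$ therefore costs $O(e^{-M/2})$ in $C^1(\overline\Omega)$. As $M\ge h^{-\delta}$, this is smaller than any power of $h$.

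\step{2} By a smooth partition of unity at scale $1/R$, split $H(\theta_j,\cdot)$ into pieces supported in the intervals $|b-b_Q|\le1/R$. Approximate the piece belonging to $Q$ by a spline $S_Q$, using (S) with $d=k+1$ and $m=n_Q:=n_R(\alpha_Q^p+\alpha_Q)$. Let $F_Q$ be the error, and let $\mu_Q=\min\{1,\alpha_Q^p\}$. Since $p(k+3)\le1$,
\begin{equation}\label{cellerr}
|F_Q^{(i)}|\le CR^{i-5/2}\alpha_Qn_Q^{i-k-2}\le CR^{i-5/2}n_R^{i-k-2}\mu_Q,\qquad i=0,1,2 .
\end{equation}
(If $\alpha_Q=0$, then $S_Q=F_Q=0$.) We replace $G_R$ by $M^{-1}\sum_QS_Q'(x\cdot e_{\theta_j})$, and let $V$ be the sum of all the approximations. By Lemma \ref{lem:cells}(a), level $R$ uses at most $CMn_R\le C\tau^{-\delta}n/h$ neurons, so $V\in\Sigma_{Cn/h}$.

Let $F_j$ be the sum of the $F_Q$ with direction $\theta_j$. Their supports have bounded overlap, and $\sum_Q\mu_Q^2\le\sum_Q\mu_Q\le CM$. Hence
\[
\frac1M\sum_j\|F_j^{(i)}\|_{L^2(\R)}^2\le CR^{2i-6}n_R^{2(i-k-2)} .
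\]
Apply Lemma \ref{lem:bessel} to $F_j$ and to the components of $F_j'e_{\theta_j}$. The error $M^{-1}\sum_jF_j'(x\cdot e_{\theta_j})$ is then $O(R^{-5/2}n_R^{-k-1})$ in $L^2$ and $O(R^{-3/2}n_R^{-k})$ in $H^1$. By \eqref{cellerr} it is $O(R^{-3/2}n_R^{-k-1})$ in $L^\infty$. Since $3(1-2\delta)>5/2$ and $2(1-2\delta)>3/2$, the sums over $R$ are dominated by the term $R=1/h$. This proves (a).

\step{3} Fix a compactly supported spline $S\ge0$ of degree $k$ with $S\ge1$ on $[-2,2]$. For each cell with $n_Q\ge1$, add to $V$ the function
\[
CM^{-1}R^{-3/2}n_R^{-k-1}\mu_Q\,S\big(R(x\cdot e_{\theta_j}-b_Q)\big),
\]
which dominates the error of that cell. This uses $O(n_Q)$ neurons per cell. By Lemma~\ref{lem:bessel}, the additions at level $R$ have $H^1$ norm $O(R^{-3/2}n_R^{-k-1})$.

Cells with $n_Q<1$ have $S_Q=0$ and $\alpha_Q\le n^{-1/p}\le h^3$. Their total error is uniformly $O(h^3)$, as are the errors from Step 1 and from the smooth part. Adding a constant $Ch^3$, we obtain $V^+$ with the required $H^1$ bound and with
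\begin{equation}\label{major}
0\le V^+-w_h\le Ch^3+C\sum_RR^{-3/2}n_R^{-k-1}\,\frac1M\sum_Q\mu_Q\mathbf 1_{\{|x\cdot e_{\theta_j}-b_Q|\le C/R\}} .
\end{equation}
Each strip meets $\Omega$ in area $O(1/R)$, which gives the first $L^1$ bound.

\step{4} Let $I$ be convex. The cells of Lemma \ref{lem:cells}(b) have $\mu_Q\le CR^{-2}$. The strips of the other cells lie within $C\Delta$ of a supporting line of $I$, so they meet $I$ only within $C\Delta$ of $\Gamma$. Every $x\in I$ lies in a closed disc of fixed radius contained in $I$. Hence the supporting lines within $C\Delta$ of $x$ have their outer normals in an arc of length $C\Delta^{1/2}$, which accounts for a fraction $O(\Delta^{1/2})$ of the $\theta_j$. The term of \eqref{major} with index $R$ thus has integral over $I$ at most
\[
CR^{-3/2}\tau^{-3+6\delta}(R^{-2}+\Delta^{3/2})\le Ch^{3-6\delta}R^{-9\delta/2}.
\]
Summing over $R$ completes the proof.
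\end{proof}

\begin{lem}\label{lem:comp}
Let $0\le\vep\le h^2$, and let $V\in\Sigma_m$ satisfy $\|V-w_h\|_{H^1}\le Ch^{3/2}$. Suppose that $V-w_h=F_1+F_2$ with $F_1\ge0$. Then some $v\in\zeta\Sigma_{m+C/h}$ satisfies
\[
E_\vep[v]\le C\big(h^3+\|F_1\|_{L^1(I)}+\vep^{-1}\|F_2\|_{L^2}^2\big).
\]
For $\vep=0$ we require $F_2=0$ and omit the last term.
\end{lem}
\begin{proof}
For $\vep=0$, take $v=\zeta V$ and use \eqref{wh}. For $\vep>0$, Lemma \ref{lem:smooth}(b) gives $Z\in\Sigma_{C/h}$ with $\|z-\zeta Z\|_{L^2}^2\le Ch$ and $\|Z\|_{H^1}\le C$. Take $v=\zeta(V-\vep Z)$, so that $\|v-u\|_{H^1}\le Ch^{3/2}$. Then $v-\phi+\vep z=d_1+d_2$, where
\[
d_1=\zeta(w_h-\psi+F_1)\ge0,\qquad d_2=\zeta F_2+\vep(z-\zeta Z).
\]
The integral over $I$ is bounded by \eqref{Pup} and \eqref{wh}. Off $I$, the integrand is at most $((\vep z-d_1)_+^2+d_2^2)/\vep$. Here $(\vep z-d_1)_+\le C\vep$. Since $d_1\ge u-\phi-Ch^2$, this positive part vanishes where $\dist(x,I)\ge Ch$, by \eqref{growth}. It therefore contributes at most $C\vep h\le Ch^3$.
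\end{proof}

\subsection{Lower bounds}
In this subsection $U\in\Sigma_N$ satisfies $\|\zeta U-u\|_{H^1}\le1$. Write $x=(t,y)$ in Cartesian coordinates, and let $L_i$ be the distinct lines along which the neurons of $U$ break. There are numbers $c_i$, equal to zero for vertical lines, such that
\[
\langle\p_y^{k+1}U,\Phi\rangle=\sum_ic_i\int_{L_i}\Phi\dif s .
\]
We will construct test functions whose integrals over all non-vertical $L_i$ vanish. They have small tails outside $\Omega$, while the $c_i$ may be arbitrarily large. The first lemma controls these tails.

\subsubsection{An a priori estimate}
Let $\|\Phi\|_*=\max_{|\alpha|\le k+4}\sup_{\R^2}(1+|x|)^{k+6}|\p^\alpha\Phi|$.

\begin{lem}\label{lem:tame}
Let $\mathcal C\subset\Omega$ be compact. There is a function $\omega$ on the set of lines, equal to $1$ on the lines that meet $\mathcal C$, such that every Schwartz function $\Phi$ satisfies
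\[
\Big|\sum_i\omega(L_i)c_i\int_{L_i}\Phi\dif s\Big|\le CN^{4k+5}\|\Phi\|_* .
\]
\end{lem}
\begin{proof}
The lines meeting $\mathcal C$ form a compact set. By a partition of unity, it suffices to prove the estimate for a fixed smooth $\omega$ supported near one line $L$ through a point $x_*\in\mathcal C$. Fix $r<\dist(x_*,\p\Omega)/4$.

Choose orthonormal coordinates $(t',y')$ centered at $x_*$, so that the $t'$-axis is within an angle $\pi/8$ of $L$ and the $y'$-axis makes an angle at least $c/N$ with every $L_i$. Write lines as $y'=p+qt'$. We may assume that $|p|<r$ and $|q|<1$ on the support of $\omega$. The line $L_i$ has parameters $(p_i,q_i)$ with $|q_i|\le CN$. The measure $\p_{y'}^{k+1}U(t',\cdot)$ consists of masses $a_i$ at the points $p_i+q_it'$, and $c_i$ equals $a_i$ times a smooth function of $q_i$.

\step{1} Each of $(-2r,-r)$ and $(r,2r)$ contains an interval of length $r/(N+1)$ free of the $p_i$. Let $\chi$ rise from $0$ to $1$ in the middle third of the first interval and fall to $0$ in the middle third of the second, with $|\chi^{(l)}|\le C_lN^l$. Then $\chi(p_i+q_it')=\chi(p_i)$ for $|t'|\le\tau:=cN^{-2}$. Define
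\[
\mathcal S(\xi,\xi')=\sum_i\chi(p_i)a_i\,e^{\mathrm i(\xi p_i+\xi'q_i)} .
\]
For $|t'|\le\tau$ we have $\mathcal S(\xi,t'\xi)=\pm\int U(t',y')\p_{y'}^{k+1}(\chi(y')e^{\mathrm i\xi y'})\dif y'$. The trace theorem gives
\begin{equation}\label{cone}
|\mathcal S(\xi,\xi')|\le CN^{k+1}(1+|\xi|)^{k+1}\qquad\text{if }|\xi'|\le\tau|\xi| .
\end{equation}

\step{2} For arbitrary $(\xi,\xi')$, put $\sigma=1+|\xi|+|\xi'|/\tau$. Then \eqref{cone} applies at $(\xi+j\sigma,\xi')$ for every integer $j\ne0$. Modulo $2\pi$, the points $\sigma p_i$ leave a gap of length at least $2\pi/N$. A bump in that gap gives a $2\pi$-periodic function $m$ that vanishes at all $\sigma p_i$, with $\hat m(0)=1$ and $|\hat m(j)|\le C(1+|j|/N)^{-k-3}$. Therefore $\sum_j\hat m(j)\mathcal S(\xi+j\sigma,\xi')=0$, and
\[
|\mathcal S(\xi,\xi')|\le CN^{k+1}\sum_{j\ne0}|\hat m(j)|\,|j\sigma|^{k+1}\le CN^{4k+5}(1+|\xi|+|\xi'|)^{k+1}.
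\]
The sum in the lemma has the form $\sum_ia_iF(p_i,q_i)$, where $F$ is supported in $(-r,r)\times(-1,1)$ and $\|F\|_{C^{k+4}}\le C\|\Phi\|_*$. Fourier inversion for $F$ completes the proof.
\end{proof}

\subsubsection{The test functions}
The next lemma makes the integrals of a fixed function over prescribed lines vanish, by adding a correction supported somewhere else.

\begin{lem}\label{lem:test}
Let $0<r<1/10$. There is a Schwartz function $\Psi(t,Y)$, supported in $|t-1|\le r$, such that
\begin{equation}\label{fresnel}
\int_\R(\p_Y^{k-2}\Psi)(1,as^2)\dif s\ne0\qquad\text{for every real }a\ne0,
\end{equation}
and with the following property. Let $n\ge1$, and let finitely many real numbers $p_i$ satisfy $\sum_i(1+|p_i|)^{-2}\le n$. Then there is a Schwartz function $\eta$, supported in $|t|\le r$, such that
\begin{gather}
\int_\R(\Psi-\eta)(t,p_i+qt)\dif t=0\qquad\text{for all $i$ and all }q\in\R,\label{kill}\\
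|\p_t^a\p_Y^b\eta|\le C_{a,b,A}\min\{n,|t|^{-1}\}^{a+b+1}(1+|Y|)^{-A}\qquad\text{for all }a,b,A.\label{eta}
\end{gather}
The Fourier transforms of $\Psi$ and $\eta$ in $Y$ vanish on $(-\frac12,\frac12)$.
\end{lem}
\begin{proof}
\step{1} Let $\Lambda=2+2/r$. We construct a smooth function $m$ such that
\begin{equation}\label{mult}
m(p_i)=0,\qquad\widehat{1-m}=0\ \text{ on }(-\Lambda,\Lambda),\qquad|m^{(l)}(Y)|\le C_ln^l(1+|Y|)^{2l}.
\end{equation}
The iteration below is borrowed from irregular sampling \cite{Gro}. Fix a Schwartz function $\varrho$ with $\hat\varrho=1$ on $[-\Lambda,\Lambda]$. Partition $\R$ into intervals $A_j$ of a fixed length $\ell\le1$ with $4\ell\|\varrho'\|_{L^1(\R)}\le1$. An interval containing $Y$ contains at most $4n(1+|Y|)^2$ of the $p_i$. Delete from it equal neighborhoods of these points and of its endpoints, of total length at most $\ell/2$, and mollify the indicator of what is left. After normalization we get $0\le\varphi_j\in C_c^\infty(A_j)$, with mean $1$ on $A_j$, which has the first and third properties in \eqref{mult}.

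For $g\in L^\infty(\R)$ let $Tg=\sum_j(\ell^{-1}\int_{A_j}g)\varphi_j$. The function $g-Tg$ has integral zero on each $A_j$, so it has an antiderivative bounded by $2\ell\|g\|_\infty$. Thus $\|\varrho*(g-Tg)\|_\infty\le\frac12\|g\|_\infty$, and the equation $g=1+\varrho*(g-Tg)$ has a solution with $\|g\|_\infty\le2$. Taking Fourier transforms shows that $m=Tg$ satisfies \eqref{mult}.

\step{2} Let $\kappa\ge0$ be smooth and supported in $|\xi-1|\le r/3$, with $\kappa(1)=1$. Let $F$ be the function with $\hat F=\kappa$. For a Schwartz function $g$ whose Fourier transform vanishes near $0$, define
\[
\mathcal Ag(t,Y)=\frac1{2\pi}\int|\xi|\kappa(t\xi)\hat g(\xi)e^{\mathrm i\xi Y}\dif\xi .
\]
Integrating first in $t$, we find
\[
\int\mathcal Ag(t,p+qt)\dif t=g(p)\int\kappa(s)e^{\mathrm iqs}\dif s .
\]
Set $\Psi=\mathcal AF$ and $\eta=\mathcal A(F(1-m))$. Then \eqref{kill} holds because $m(p_i)=0$. The Fourier transform of $F(1-m)$ is supported in $|\xi|\ge2/r$. This and the choice of $\kappa$ give all the claims about supports. By Fresnel's formula, the integral in \eqref{fresnel} is a nonzero multiple of $\int\xi^{k-3/2}\kappa(\xi)^2\dif\xi$.

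Finally, let $l\ge0$ and $0<|t|\le r$. The Fourier multiplier taking $F(1-m)$ to $\p_t^a\p_Y^b\eta(t,\cdot)$ can be written as $\pm t^{l-a-b-1}\tilde\kappa(t\xi)(\mathrm i\xi)^l$ with $\tilde\kappa\in C_c^\infty(\R)$ independent of $t$. By \eqref{mult}, the $l$-th derivative of $F(1-m)$ is $O(n^l(1+|Y|)^{-A})$. The multiplier $\tilde\kappa(t\xi)$ preserves this bound, uniformly in $t$. The choices $l=0$ and $l=a+b+1$ give \eqref{eta}.
\end{proof}

\subsubsection{The error along tangent lines}
\begin{lem}\label{lem:key}
Let $x_0\in\Omega\setminus\Gamma$ lie on the tangent line to $\Gamma$ at a point $x_1$ of nonzero curvature. Let $D\subset\Omega$ be a disc centered at $x_0$, and let $\tilde w$ lie in a bounded subset of $C^{k+1}(\overline D)$. If $N$ is large and $N^{1/2}\le R\le N$, then
\begin{equation}\label{key}
R^{k-3/2}\le C\big(R^k\|\zeta U-u\|_{H^1}+N^{k+1}\|U-\tilde w\|_{L^1(D)}\big).
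\end{equation}
Moreover, for large $N$,
\begin{equation}\label{universal}
\|\zeta U-u\|_{H^1}\ge cN^{-3/2}.
\end{equation}
\end{lem}
\begin{proof}
\step{1} After a similarity, $x_0=(0,0)$ and $x_1=(1,0)$. Choose $r<1/10$ so small that the squares $D_0=[-3r,3r]^2$ and $D_1=x_1+D_0$ lie in $D$ and $\Omega$ respectively, and $\Gamma\cap D_1$ is a graph $y=g(t)$ with $|g|<r$ and $|g''|\ge c$. Let $r_1\le r$ be a small constant. For integers $|\nu|\le r_1R$, let $y=\ell_\nu(t)$ be the tangent line at $t_\nu=1+\nu/R$. For small $r_1$ we have $|\ell_\nu|\le r/2$ on $[-2,2]$.

The slopes $\ell_\nu'$ are $c/R$-separated. So are the values $\ell_\nu(t)$ for each $|t|\le3r$, because the derivative of $g(s)+g'(s)(t-s)$ in $s$ is $g''(s)(t-s)$. Hence
\begin{equation}\label{sep}
\sum_\nu(1+R|y-\ell_\nu(t)|)^{-2}\le C\qquad\text{for }|t|\le3r,\ y\in\R .
\end{equation}
Put $n=C_1N/R$ with a large constant $C_1$. By averaging, there is $t_0\in[-r_1,r_1]$ with
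\begin{equation}\label{t0}
\int_{D_0}\min\{n,|t-t_0|^{-1}\}^{k+2}|U-\tilde w|\dif x\le Cn^{k+1}\|U-\tilde w\|_{L^1(D)} .
\end{equation}
Let $y_i$ be the heights at which the non-vertical $L_i$ cross $t=t_0$, and put $p_i^\nu=R(y_i-\ell_\nu(t_0))$. By \eqref{sep}, $\sum_\nu\sum_i(1+|p_i^\nu|)^{-2}\le CN$. So for large $C_1$, at least half of the indices $\nu$ satisfy $\sum_i(1+|p_i^\nu|)^{-2}\le n$. From now on we keep only these indices. Their number is comparable to $R$.

\step{2} Let $\eta^\nu$ be given by Lemma \ref{lem:test} for the points $p_i^\nu$. For a function $\Theta(t,Y)$ write
\[
\Theta_\nu(t,y)=\Theta\big(t-t_0,R(y-\ell_\nu(t))\big),
\]
and abbreviate $(\eta^\nu)_\nu$ to $\eta_\nu$. By \eqref{kill}, $\Phi_\nu=\Psi_\nu-\eta_\nu$ has integral zero over every non-vertical $L_i$.

Let $\chi(y)$ be a cutoff equal to $1$ on $[-r,r]$ and supported in $[-2r,2r]$. For $|y|\ge r$ and $|t|\le2$ we have $R|y-\ell_\nu(t)|\ge R|y|/2$. Since $n\le C_1R$, \eqref{eta} gives $\|(1-\chi)\Phi_\nu\|_*=O(R^{-A})$ for every $A$. For the same reason, all terms below in which a derivative falls on $\chi$ are $O(R^{-A})$. Apply Lemma \ref{lem:tame} with $\mathcal C=D_0\cup D_1$. As $N\le R^2$,
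\[
\langle\p_y^{k+1}U,\chi\Phi_\nu\rangle=-\sum_i\omega(L_i)c_i\int_{L_i}(1-\chi)\Phi_\nu\dif s=O(R^{-1}).
\]
We rewrite this as
\begin{equation}\label{split}
\begin{split}
\langle\p_y^{k+1}w,\chi\Psi_\nu\rangle={}&\langle\p_y^{k+1}(w-U),\chi\Psi_\nu\rangle+\langle\p_y^{k+1}(U-\tilde w),\chi\eta_\nu\rangle\\
&+\langle\p_y^{k+1}\tilde w,\chi\eta_\nu\rangle+O(R^{-1}).
\end{split}
\end{equation}

\step{3} In $D_1$, the function $\p_y^2w$ jumps across $y=g(t)$ by a smooth amount $j(t)$ with $|j|\ge c$. Thus $\p_y^3w$ is the measure $j(t)\dif t$ on the graph plus a bounded function. With $\Theta=\p_Y^{k-2}\Psi$, the left side of \eqref{split} equals
\[
\pm R^{k-2}\int j(t)\,\Theta\big(t-t_0,R(g(t)-\ell_\nu(t))\big)\dif t+O(R^{k-3}).
\]
Substitute $t=t_\nu+R^{-1/2}s$, and note that $R|g-\ell_\nu|\ge cs^2$. By dominated convergence, the integral is
\[
R^{-1/2}\Big(j(t_\nu)\int\Theta\big(t_\nu-t_0,\tfrac12g''(t_\nu)s^2\big)\dif s+o(1)\Big),
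\]
uniformly in $\nu$ and $t_0$. For small $r_1$, the bracket is bounded away from zero by \eqref{fresnel} and continuity. So the absolute values of the left sides of \eqref{split} sum to at least $cR^{k-3/2}$.

\step{4} Let $\Theta$, which may now depend on $\nu$, lie in a bounded set of Schwartz functions whose Fourier transforms in $Y$ vanish on $(-\frac12,\frac12)$. We have
\[
|\widehat{\Theta_\nu}(\xi',\xi)|=R^{-1}|\hat\Theta(\xi'+\ell_\nu'\xi,\xi/R)| .
\]
Hence $\int|\widehat{\Theta_\nu}|\le C$. Also $\sum_\nu|\widehat{\Theta_\nu}|\le C/R$, since the numbers $\ell_\nu'\xi$ are $c$-separated for $|\xi|\ge R/2$. For $F\in L^2(\R^2)$, Cauchy--Schwarz gives $|\langle F,\Theta_\nu\rangle|^2\le C\int|\hat F(-\cdot)|^2|\widehat{\Theta_\nu}|$. Summing over $\nu$ and using Cauchy--Schwarz again, we get
\begin{equation}\label{frame}
\sum_\nu|\langle F,\Theta_\nu\rangle|\le C\|F\|_{L^2(\R^2)} .
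\end{equation}
We now estimate the three terms on the right of \eqref{split}. For the first, integrate by parts $k$ times and use \eqref{frame}. For the second, integrate by parts $k+1$ times and use \eqref{eta}, \eqref{sep} and \eqref{t0}. For the third, use \eqref{eta} with $a=b=0$. This gives
\begin{align*}
\sum_\nu|\langle\p_y^{k+1}(w-U),\chi\Psi_\nu\rangle|&\le CR^k\|w-U\|_{H^1(D_1)}+C,\\
\sum_\nu|\langle\p_y^{k+1}(U-\tilde w),\chi\eta_\nu\rangle|&\le C(Rn)^{k+1}\|U-\tilde w\|_{L^1(D)}+C,\\
\sum_\nu|\langle\p_y^{k+1}\tilde w,\chi\eta_\nu\rangle|&\le C\log(2+n).
\end{align*}
Since $Rn=C_1N$ and $\log N=o(R^{k-3/2})$, we obtain \eqref{key}.

For \eqref{universal}, note that points $x_0,x_1$ as in the statement always exist. Take $\overline D\subset\Omega\setminus\Gamma$, $\tilde w=w$ and $R=N$. Then $n=C_1$, so the $\eta^\nu$ form a bounded set of Schwartz functions. Now \eqref{frame} applies to the second sum as well, and bounds it by $CR^k\|U-w\|_{H^1(D_0)}+C$.
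\end{proof}

\begin{lem}\label{lem:geom}
If $I$ is not convex, the disc in Lemma \ref{lem:key} can be chosen so that $\overline D$ lies in the interior of $I$ and $z$ is smooth on $\overline D$.
\end{lem}
\begin{proof}
If $\Gamma$ has negative curvature with respect to $I$ at some point, the tangent line there enters the interior of $I$. Otherwise every component of $I$ is convex, so there are at least two components $I_1,I_2$. The normals of those supporting lines of $I_1$ that meet the interior of $I_2$ form a nonempty open set. By Sard's theorem, one of them is a regular value of the Gauss map of $\p I_1$. In both cases a tangent line at a point of nonzero curvature meets the interior of $I$.

The map $(s,t)\mapsto\gamma(s)+t\gamma'(s)$ is a local diffeomorphism where $t$ and the curvature are nonzero. So the possible points $x_0$ fill a nonempty open subset of $I$. In the interior of $I$, the function $z$ is smooth off the boundary of $\{\lambda=1\}$, which is closed and nowhere dense.
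\end{proof}

\subsection{Convergence theorems}
We can now combine the two bounds. Recall that $u_{N,0}$ is the result of Method~1, and $u_{N,\vep}$ with $\vep>0$ is the result of Method~2.

\begin{thm}\label{thm:main}
Assume \textup{(A)}, and suppose that $I$ is not convex. For all large $N$, all $0\le\vep\le N^{-2}$ and every $u_{N,\vep}$ satisfying \eqref{nearmin},
\[
\|u_{N,\vep}-u\|_{H^1}\asymp N^{-3/2}\min\big\{(\vep N^2)^{-\frac3{4k}},\,N^{\frac3{4k+6}}\big\}.
\]
In particular, the error of Method 1 has exact order $N^{-3(k+1)/(2k+3)}$.
\end{thm}
\begin{proof}
Let $n=\min\{(\vep N^2)^{-1/(2k)},N^{1/(2k+3)}\}\ge1$. Choose a dyadic $h$ with $C_2n/N\le h<2C_2n/N$. Here $C_2\ge1$ is so large that the networks of Lemmas \ref{lem:net} and \ref{lem:comp}, with $\delta=1/(6k+6)$, have at most $N$ neurons. We must show that the error is comparable to $h^{3/2}$. By the choice of $n$,
\begin{equation}\label{two}
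\vep\le h^2n^{-2k-2},\qquad n^{k+1}\le Ch^{-1/2},
\end{equation}
and in at least one of these inequalities the two sides are comparable.

\step{1} If $\vep\asymp h^2n^{-2k-2}$, apply Lemma \ref{lem:comp} to the network $V$ of Lemma \ref{lem:net}(a), with $F_1=0$. If $n^{k+1}\asymp h^{-1/2}$, then $n\ge h^{-\delta}$ for large $N$, and we apply it to $V^+$, with $F_2=0$. In both cases $\inf_{\zeta\Sigma_N}E_\vep\le Ch^3$. By \eqref{nearmin} and Lemma \ref{lem:energy},
\[
E_\vep[u_{N,\vep}]\le Ch^3,\qquad\|u_{N,\vep}-u\|_{H^1}\le Ch^{3/2}.
\]

\step{2} Write $u_{N,\vep}=\zeta U$. Take $D$ from Lemma \ref{lem:geom}, and let $\tilde w=(\phi-\vep z)/\zeta$. Lemma \ref{lem:energy} and \eqref{two} give
\[
\|U-\tilde w\|_{L^1(D)}\le C(h^3+\sqrt{\vep h^3})\le Ch^{5/2}n^{-k-1}\le Ch^{3/2-k}N^{-k-1}.
\]
Let $R=C_3/h$, so that $R\ge N^{1/2}$ for large $N$. If $R\le N$, then \eqref{key} yields
\[
R^{k-3/2}\le CR^k\|u_{N,\vep}-u\|_{H^1}+C(R/C_3)^{k-3/2},
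\]
with $C$ independent of $C_3$. For a large fixed $C_3$ the last term is absorbed, and the error is at least $ch^{3/2}$. If $R>N$, then $h<C_3/N$, and the same bound follows from \eqref{universal}.
\end{proof}

\begin{thm}\label{thm:convex}
Assume \textup{(A)}, and let $N$ be large.
\begin{itemize}
\item[(a)] If $I$ is convex, then for every $\vartheta>0$ and all $0\le\vep\le N^{-2}$,
\[
cN^{-3/2}\le\|u_{N,\vep}-u\|_{H^1}\le C_\vartheta N^{-3/2+\vartheta}.
\]
\item[(b)] Whether or not $I$ is convex,
\[
\inf_{v\in\zeta\Sigma_N\cap K}\|v-u\|_{H^1}\asymp\|u_{N,N^{-2}}-u\|_{H^1}\asymp N^{-3/2}.
\]
\end{itemize}
\end{thm}
\begin{proof}
All the lower bounds follow from \eqref{universal}. For (a), take $n=h^{-\delta}$ and $h\asymp N^{-1/(1+\delta)}$, and apply Lemma \ref{lem:comp} to $V^+$ with $F_2=0$. This gives $E_\vep[u_{N,\vep}]\le Ch^{3-6\delta}$, where $\delta$ is as small as we like. For (b), take $n=1$ and $h\asymp1/N$ in Lemma~\ref{lem:net}(a). By \eqref{wh}, $\zeta(V+Ch^{3/2})$ lies in $K$ and has error $O(h^{3/2})$. Lemma \ref{lem:comp} with $F_1=0$ gives the bound for $\vep=N^{-2}$.
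\end{proof}

\section{Examples}
\subsection{Example 1: a prescribed contact set}
Let $I\subset\Omega$ be any compact set that is the closure of a nonempty smooth open set. Choose a function $g$ that vanishes on $I$, is smooth and positive off $I$, equals $\frac12\dist(x,I)^2$ near $\p I$, and equals $1$ near $\p\Omega$. The limit of $\Delta g$ on $\p I$ from outside is $1$. So $\Delta g$ extends from $\Omega\setminus I$ to a function $\lambda\in C^\infty(\overline\Omega)$ that is positive on $I$. For $\phi=-1$ and $f=-\lambda$, the solution is $u=g-1$, its contact set is $I$, and (A) holds.

\subsection{Example 2: one disc and two discs}
Take $k=2$ in Example 1. If $I$ is one disc, Method 1 converges with exponent $3/2$. If $I$ consists of two disjoint discs, the exponent is $9/7$, although the free boundary looks the same locally. The error of the minimizer then exceeds that of the best function in the same trial set by a factor of order $N^{3/14}$. Method 2 with $\vep=N^{-a}$ has exponent $9/4-3a/8$ for $2\le a\le18/7$, and exponent $9/7$ for $a\ge18/7$. The planar test problem in \cite{ZHH} has a single disc as its contact set.

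\section{Conclusion}
For a planar obstacle problem with a smooth nondegenerate free boundary, Method 1 loses a power of $N$ exactly when the contact set is not convex. Raising the power $k$ reduces this loss but does not remove it. Method 2 with $\vep=N^{-2}$ attains the best possible order for every shape of the contact set. These statements concern global minimizers, up to the tolerance \eqref{nearmin}, with exact integration. We have not analyzed training algorithms, singular free boundaries or higher dimensions, and we do not know whether the factor $N^{\vartheta}$ in Theorem \ref{thm:convex}(a) can be removed for every convex contact set.

\end{document}
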